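\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of Dual-Only Iterative Refinement\\ for Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative refinement for semidefinite optimization uses both primal and dual
information, and it was left open whether dual information suffices. We answer
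this question in the model where the operator formed by the $m$ constraint
matrices is known to accuracy $\delta$ and is otherwise accessible only through
exact residuals. The answer depends on $t=m-r(r+1)/2$, where $r$ is the largest
nullity of an optimal slack matrix. Around every strictly feasible primal-dual
pair with independent constraints and nonzero right-hand side, any randomized
algorithm that uses no primal residual and at most $t-2$ dual residuals has
worst-case error $\Omega(\delta^2)$. If the solution is unique and strictly
complementary and the optimal value is nonzero, we obtain an exact tradeoff for
budgets of at most $m-t-3$ residuals: for a positive integer $j$, error
$\Ocal(\delta^{2j})$ is attainable with $k$ dual and $p$ primal residuals if and
only if $k\ge 2j-1+t\max\{j-1-p,0\}$. The corresponding parameter for
nondegenerate linear optimization is $t=0$, whereas $t=n^2/4$ for a perfectly
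scaled semidefinite problem of order $n$. As a consequence, dual-only quantum
methods with block-encoding access and at most $t-2$ classical residuals need
$\Omega(\epsilon^{-1/2})$ queries to reach precision $\epsilon$.
\end{abstract}

\noindent\textbf{Keywords:} Iterative Refinement, Semidefinite Optimization,
Lower Bounds, Quantum Interior Point Methods

\section{Introduction}\label{sec:intro}

Let $\Scal$ be the space of real symmetric $n\times n$ matrices with a fixed
block-diagonal pattern, and write $X\bullet S=\tr(XS)$. Given $b\in\R^m$ and
$A_1,\dots,A_m,C\in\Scal$, put $\Acal X=(A_i\bullet X)_{i=1}^m$ and
$\Acal^*y=\sum_i y_iA_i$. The primal and dual semidefinite optimization (SDO)
problems are
\begin{align}
 z_P&=\inf\{C\bullet X:\ \Acal X=b,\ X\succeq0\},\tag{P}\label{e:P}\\
 z_D&=\sup\{b^\top y:\ S=C-\Acal^*y\succeq0\}.\tag{D}\label{e:D}
\end{align}
A single block gives general SDO, and blocks of order one give linear
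optimization (LO). The \emph{interior point condition} (IPC) asks for feasible
solutions with $X\succ0$ and $S\succ0$. It implies that both optimal values are
attained and equal.

Iterative refinement (IR) builds an accurate solution from calls to an
inaccurate solver. Between calls it evaluates residuals accurately, and these
define the next problem to be solved. Mohammadisiahroudi, Augustino,
Sampourmahani and Terlaky \cite{MAST} developed IR for SDO in order to improve
the dependence of quantum interior point methods (QIPMs) on the precision.
Their scheme is primal-dual. In discussing the dual QIPM of Huang et al.\
\cite{HJSTZ}, they leave open whether it has a dual-only version
\cite[Section~1.1]{MAST}.

To make this a mathematical question, one has to say what the solver knows. If
it reads the exact data, the primal iterate can be removed formally: the dual
refining objective in \cite{MAST} is a multiple of $b^\top\bar y$ plus a
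constant, and the scaling factors can be fixed in advance. This only moves the
question inside the solver. We therefore use the backward error model of
limited precision. The solver works with an operator $\Acal_0$ satisfying
$\|\Acal-\Acal_0\|\le\delta$. Any further knowledge of $\Acal$ comes from
\[
 \text{\emph{dual residuals} } C-\Acal^*y
 \qquad\text{and}\qquad
 \text{\emph{primal residuals} } b-\Acal X .
\]
A method is \emph{dual-only} if it uses no primal residual. An exact gradient
$b-\mu\Acal(S^{-1})$ of the dual barrier function counts as a primal residual,
while a gradient computed from $\Acal_0$ is free.

We show that the cost of doing without primal residuals is governed by the
dimension $t$ of the curved part of the boundary on which the optimum lies.
Dual residuals bring the iterate onto this surface at a linear rate. Locating
the optimum within the surface takes either one primal residual or $t$ dual
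residuals for each factor $\delta^2$ gained in the objective.

\subsection{Related work}

\textbf{Iterative refinement.}
IR goes back to Wilkinson \cite{Wil} for linear systems and to Gleixner, Steffy
and Wolter \cite{GSW} for LO. The classical precedent for our question is least
squares. Golub and Wilkinson \cite{GW} found that refining the solution alone
has limited accuracy for inconsistent systems, and Bj\"orck \cite{Bjo} removed
this limitation by refining the augmented system. IR on dual iterates has been
combined with QIPMs for LO \cite{MWSYT}, without a restriction on which
residuals may be evaluated. Graven and Nannicini \cite{GN} exhibit a different
obstacle for LO, namely the growth of the solutions of the refining problems
for certain solvers. Our bounds apply to all algorithms in the model.

\textbf{Matrix-vector lower bounds.}
The closest lower bounds are those of Derezi\'nski, Epperly and Meyer
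\cite{DEM}. They prove that a linear system with condition number $\kappa$
requires $\Omega(\kappa\log(1/\epsilon))$ products in high dimension. They also
prove that, without the transpose, an orthogonal system of order $m$ requires
$\Omega(m)$ products. Halikias \cite{Hal} gives related non-identifiability
results for linear systems and least squares. For square systems, the
obstruction in \cite{DEM} caused by the missing transpose disappears once a
sufficiently accurate copy of the matrix is given, since classical IR never uses
the transpose. We show that for SDO an obstruction remains for every small
$\delta$, and we determine its size around each regular instance.

\textbf{Techniques.}
Conditioning a random matrix on adaptive products is a standard method
\cite{SER,BHSW,DEM}, and a determinant was used to measure progress toward a
hidden subspace by Simchowitz, El Alaoui and Recht \cite{SER}. In our setting
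the hidden subspace depends nonlinearly on the data. We handle this by using
changes of variables that fix the objective vector.

\subsection{Contributions of this paper}

All results assume independent constraints, $b\ne0$ and the IPC. For one block,
$t=m-r(r+1)/2$, where $r$ is the largest nullity of an optimal slack matrix. An
instance is \emph{regular} if its primal-dual solution is unique and strictly
complementary.
\begin{itemize}
\item \textbf{A Lower Bound without Regularity:} A dual-only algorithm with at
most $t-2$ residuals has error $\Omega(\delta^2)$. If $t\ge1$ and
$k+p\le m/2-2$, then $k$ dual and $p$ primal residuals leave error
$\Omega(\delta^{2+2p+2(k+1)/t})$. The constants are explicit
(Theorem~\ref{t:general}).

\item \textbf{An Exact Tradeoff:} Around a regular instance with nonzero optimal
value, and for $k+p\le m-t-3$, error $\Ocal(\delta^{2j})$ with integer $j\ge1$
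is attainable if and only if $k\ge2j-1+t\max\{j-1-p,0\}$
(Corollary~\ref{c:exact}). The upper bound comes from an IR method that can
exchange one kind of residual for the other.

\item \textbf{Consequences for QIPMs:} With block-encoding access, a dual-only
method with at most $t-2$ classical residuals needs $\Omega(\epsilon^{-1/2})$
queries. Near regular instances this exponent is attained with one residual
(Theorem~\ref{t:quantum}).
\end{itemize}

Section~\ref{sec:prelim} defines the model and collects two facts on
perturbations. Section~\ref{sec:IR} gives the IR method, and
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:quantum}
treats quantum algorithms and an explicit example. Section~\ref{sec:concl}
discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the Euclidean norm on $\R^m$, the Frobenius norm on $\Scal$, and the
induced norm for linear maps. The orthogonal projector onto a subspace $V$ is
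$\Pi_V$. For a matrix $B$ we put $\vol(B)=\det(B^\top B)^{1/2}$. This is the
norm of the exterior product of the columns of $B$, and it is at most the
product of their norms.

\subsection{The Residual Model}

Fix a \emph{nominal instance} $(\Acal_0,b,C)$. Throughout, $\Acal_0$ is onto,
$b\neq0$, and the IPC holds. After scaling, we also assume $\|\Acal_0\|\le1$.

\begin{definition}\label{d:model}
A \emph{$(k,p)$-algorithm} is given $\Acal_0,b,C$ and $\delta>0$. It evaluates
at most $k$ dual and at most $p$ primal residuals of an unknown operator
$\Acal$, at arbitrary, adaptively chosen points. It may use randomness and any
Borel measurable computation. It \emph{attains precision} $\epsilon>0$ if, for
every $\Acal$ with $\|\Acal-\Acal_0\|\le\delta$, with probability at least
$1/2$ its output $\hat y$ satisfies
\[
 C-\Acal^*\hat y\succeq0,\qquad b^\top\hat y\ge z_D-\epsilon,
\]
where $z_D$ is the optimal value for $(\Acal,b,C)$.
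\end{definition}

Computation is free, so the model allows any number of exact solutions of
shifted or rescaled problems built from $\Acal_0$. For small $\delta$, allowing
the slack to have eigenvalues down to $-\epsilon$ would change only constants,
because such an output can be mixed with a strictly feasible point.

\begin{definition}\label{d:t}
For an optimal slack $S$ of the nominal instance, let $P$ be the projector onto
$\ker S$. If the blocks of $S$ have nullities $r_i$, then
$\dim(P\Scal P)=\sum_i r_i(r_i+1)/2$. Let $s$ be the maximum of this dimension
over all optimal slacks, and put $t=m-s$.
\end{definition}

Since $b\neq0$, optimal slacks are singular, and so $s\ge1$.

\subsection{Perturbations of the Data}

The first lemma is standard \cite{AHO,NO}. We recall its proof for the form in
which we use it.

\begin{lemma}\label{l:regular}
Suppose that the nominal instance is regular. Then all instances in a
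neighborhood of it are regular, with the same ranks in each block. Uniformly in
this neighborhood, the following statements hold.
\begin{enumerate}
\item The solution $(X,y,S)$ is a Lipschitz function of the data.
\item The nonzero eigenvalues of $X$ and $S$ are bounded away from zero, and the
projector $P$ onto $\ker S$ is a Lipschitz function of $S$.
\item The map $h\mapsto P(\Acal^*h)P$ is onto $P\Scal P$ and has a bounded right
inverse. Its kernel $T$ has dimension $t$, and $\Acal:P\Scal P\to T^\perp$ has a
bounded inverse.
\end{enumerate}
\end{lemma}

\begin{proof}
Under strict complementarity, uniqueness is equivalent to two conditions:
$\Acal$ is injective on $P\Scal P$, and no $h\ne0$ has
$\Acal^*h\in(I-P)\Scal(I-P)$. Consider the equations $\Acal X=b$,
$\Acal^*y+S=C$, $XS+SX=0$. In a common eigenbasis of the nominal $X$ and $S$,
with eigenvalues $x_i$ and $s_i$, a null vector of the Jacobian satisfies
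\[
 (s_i+s_l)\Delta X_{il}+(x_i+x_l)\Delta S_{il}=0,\qquad \Delta X\bullet\Delta S=0.
\]
Each product $\Delta X_{il}\Delta S_{il}$ is nonpositive, hence zero. Thus
$\Delta X\in P\Scal P$ and $\Delta S\in(I-P)\Scal(I-P)$, and the null vector
vanishes. The implicit function theorem gives a smooth local solution with
$X+S\succ0$. From $(X+S)^2=(X-S)^2$ we get $X+S=|X-S|$, so $X,S\succeq0$ and
$XS=0$. The remaining claims follow from continuity, the spectral gap, and the
openness of the two conditions above.
\end{proof}

The space $T$ is tangent at $y$ to the manifold of points whose slack has the
same ranks as $S$. For regular LO problems, the two conditions in the proof give
$s=m$, so $t=0$. For regular problems with one block, $t\ge1$ unless $m$ is a
triangular number.

The second lemma needs no regularity. It shows that the function
\[
 z(\beta)=\max\{\beta^\top u:\ C-\Acal_0^*u\succeq0\}
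\]
is curved in $t$ directions at every point near $b$.

\begin{lemma}\label{l:curv}
There are $\rho\in(0,1]$ and $\gamma,R>0$ with the following property. Whenever
$\|\beta-b\|\le\rho\|b\|$, the instance $(\Acal_0,\beta,C)$ has an optimal
solution $(X,u,S)$ with
\begin{equation}\label{e:constants}
 X\bullet S=0,\qquad \tr X\le R,\qquad \dim(P\Scal P)\le s,
\end{equation}
where $P$ is the spectral projector of $S$ for $[0,\gamma)$. If $t\ge1$, then
for any such constants there are Borel choices of an optimal $u(\beta)$ and of a
matrix $F(\beta)\in\R^{m\times t}$ with orthonormal columns such that, for all
$\beta,\beta'$ in this ball,
\begin{equation}\label{e:curv}
 F(\beta)^\top\beta=0,\qquad
 z(\beta')\ge\beta'^\top u(\beta)+\frac{\gamma}{8R}\|F(\beta)^\top\beta'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\beta$ near $b$ there is a strictly feasible pair $(X^\circ_\beta,S^\circ)$
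that depends continuously on $\beta$. Optimal pairs satisfy
$X\bullet S^\circ+X^\circ_\beta\bullet S=X^\circ_\beta\bullet S^\circ$, so they
are uniformly bounded. If the dimension bound failed along sequences
$\beta\to b$ and $\gamma\to0$, a limit of the slacks would be a nominal optimal
slack contradicting the maximality of $s$. This proves \eqref{e:constants}.

Choose the columns of $F(\beta)$ in $\{h:P(\Acal_0^*h)P=0\}$, which has dimension
at least $t$. All conditions are semialgebraic, so the choices can be made
semialgebraic \cite[Chapter~6]{vdD}. Let $h$ be a unit vector in the range of
$F(\beta)$, and put $D=\Acal_0^*h$. Then $\|D\|\le1$ and $PDP=0$. For
$x\in\R^n$, write $x_1=Px$ and $x_2=x-x_1$. If $|\tau|\le\gamma/2$, then
\[
 x^\top(S-\tau D)x\ge\frac\gamma2\|x_2\|^2-2|\tau|\,\|x_1\|\|x_2\|
 \ge-\frac{2\tau^2}{\gamma}\|x\|^2 .
\]
Let $X'$ be the primal solution in \eqref{e:constants} for $\beta'$. It follows
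that
\[
 z(\beta')-\beta'^\top u(\beta)=X'\bullet S\ge\tau\beta'^\top h-2\tau^2R/\gamma .
\]
Since $|\beta'^\top h|=|X'\bullet D|\le R$, we may take
$\tau=\gamma\beta'^\top h/(4R)$. Maximizing over $h$ gives the inequality in
\eqref{e:curv}. Setting $\beta'=\beta$ gives the equation.
\end{proof}

\section{Iterative Refinement with Few Primal Residuals}\label{sec:IR}

In this section the nominal instance is regular. We write $(X,y,S)$, $P$ and
$T$ for the objects of Lemma~\ref{l:regular} that belong to the true instance
$(\Acal,b,C)$.

Let $E=\Acal^*-\Acal_0^*$. Let $V\subseteq\R^m$ and $\Ucal\subseteq\Scal$ be the
spans of the points at which dual and primal residuals have been evaluated.
These residuals determine $E\Pi_V$ and $\Pi_\Ucal E$, and hence the \emph{model
operator} $\Acal'$ defined by
\begin{equation}\label{e:model}
 \Acal'^*=\Acal_0^*+E\Pi_V+\Pi_\Ucal E\Pi_{V^\perp}.
\end{equation}
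Its error is $H=\Acal^*-\Acal'^*=\Pi_{\Ucal^\perp}E\Pi_{V^\perp}$, so
$\|H\|\le\delta$. We mark the objects that belong to $(\Acal',b,C)$ with primes.

Algorithm~\ref{a:IR} first improves the model. It then solves dual refining
problems, which are those of \cite{MAST} with $\Acal'$ in place of $\Acal$ and
without the scaling factor. For $p=0$ it uses no primal solution.

\begin{algorithm}[ht]
\caption{Iterative refinement with $p$ primal residuals}\label{a:IR}
\textbf{Input:} Integers $j\ge1$ and $0\le p\le j-1$, a strictly feasible
nominal dual point $y^\circ$, and a weight $\alpha\in[0,1]$.\\
\textbf{Initialize:} $\ell\gets j-1-p$, $V\gets\{0\}$, $\Ucal\gets\{0\}$,
$\Acal'\gets\Acal_0$.
\begin{enumerate}
\item For $i=1,\dots,j-1$:
 \begin{enumerate}
 \item Solve $(\Acal',b,C)$ and evaluate the dual residual at $y'$.
 \item If $i\le p$, evaluate the primal residual at $X'$.
 \item If $i\le\ell$, evaluate the dual residuals at a basis of $T'$.
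 \item Update $V$, $\Ucal$, and the model \eqref{e:model}.
 \end{enumerate}
\item Let $y^{(0)}$ be the dual solution of $(\Acal',b,C)$.
\item For $i=1,\dots,j$: evaluate the dual residual at $y^{(i-1)}$, solve
\[
 \max\{b^\top\bar y:\ \Acal'^*\bar y\preceq C-\Acal^*y^{(i-1)}\},
\]
and set $y^{(i)}\gets y^{(i-1)}+\bar y$.
\end{enumerate}
\textbf{Output:} $(1-\alpha)y^{(j)}+\alpha y^\circ$.
\end{algorithm}

We measure the progress of the first loop by
\[
 d_y=\|\Pi_{V^\perp}y\|,\qquad d_X=\|\Pi_{\Ucal^\perp}X\|,\qquad
 d_T=\|\Pi_{V^\perp}\Pi_T\| .
\]
The product $d_Xd_T$ in the next lemma is the reason why the two kinds of
residuals can be exchanged.

\begin{lemma}\label{l:model}
There is a constant $M$ such that, for all small $\delta$ and all $V,\Ucal$,
\begin{gather*}
 \|X'-X\|\le M\delta(d_y+d_X),\qquad
 \|y'-y\|+\|S'-S\|\le M\delta(d_y+d_Xd_T),\\
 \|\Pi_{T'^\perp}\Pi_T\|\le M\delta(d_y+d_T).
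\end{gather*}
\end{lemma}

\begin{proof}
The form of $H$ gives
\[
 \|Hy\|\le\delta d_y,\quad \|H^*X\|\le\delta d_X,\quad
 \|H\Pi_T\|\le\delta d_T,\quad \|\Pi_TH^*X\|\le\delta d_Xd_T .
\]
The triple $(X,y,S)$ solves $(\Acal',b-H^*X,C-Hy)$. The first estimate follows
from Lemma~\ref{l:regular}.

For small $\delta$, the map $\Pi_{T^\perp}\Acal':P\Scal P\to T^\perp$ has a
bounded inverse. Choose $\Delta\in P\Scal P$ with
$\Pi_{T^\perp}\Acal'\Delta=\Pi_{T^\perp}H^*X$. Then
$\|\Delta\|=\Ocal(\delta d_X)$, so $X+\Delta\succeq0$. Since
$\Pi_T\Acal\Delta=0$,
\[
 \Acal'(X+\Delta)-b=-\Pi_TH^*(X+\Delta)=\Ocal(\delta d_Xd_T).
\]
The triple $(X+\Delta,y,S)$ solves $(\Acal',\Acal'(X+\Delta),C-Hy)$, which gives
the second estimate.

Finally, a unit vector $h\in T$ has $P(\Acal^*h)P=0$. Therefore
$\|P'(\Acal'^*h)P'\|=\Ocal(\|S'-S\|+\delta d_T)$. By Lemma~\ref{l:regular},
$\dist(h,T')$ obeys the same bound. The third estimate follows because $d_X$ is
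bounded.
\end{proof}

\begin{theorem}\label{t:upper}
Let the nominal instance be regular. There are $K,\delta_0>0$ such that, for
$\delta\le\delta_0$, all $j\ge1$ and $0\le p\le j-1$, Algorithm~\ref{a:IR} with
a suitable $\alpha$ attains precision $(K\delta)^{2j}$. It uses $p$ primal
residuals and $2j-1+t(j-1-p)$ dual residuals.
\end{theorem}

\begin{proof}
The first loop uses $j-1+t\ell$ dual residuals, and the second uses $j$.
Enlarge $M\ge1$ so that it also bounds $\|X\|$, $\|y\|$ and the Lipschitz
constant of the solution. Put $\zeta=2M^2\delta$, and assume $\zeta\le1/2$. We
claim that after $i$ passes of the first loop,
\[
 d_y\le M\zeta^i,\qquad d_X\le M\zeta^{\min\{i,p\}},\qquad
 d_T\le M\zeta^{\min\{i,\ell\}} .
\]
This holds for $i=0$. For $i\le p+\ell=j-1$ we have
$\min\{i,p\}+\min\{i,\ell\}\ge i$. Thus the claim for $i$ and
Lemma~\ref{l:model} give
\begin{gather*}
 \|y'-y\|+\|S'-S\|\le M\zeta^{i+1},\\
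 \|X'-X\|\le\zeta^{\min\{i,p\}+1},\qquad
 \|\Pi_{T'^\perp}\Pi_T\|\le\zeta^{\min\{i,\ell\}+1}.
\end{gather*}
The evaluations of the next pass then establish the claim for $i+1$. In
particular, $y^{(0)}$ and its model slack are within $M\zeta^j$ of $y$ and $S$.

For the second loop put $C_0=C$ and $C_i=C-Hy^{(i-1)}$. Then $y^{(i)}$ is the
dual solution of $(\Acal',b,C_i)$. We have
\[
 \|C_1-C_0\|\le\delta(d_y+M\zeta^j)\le\zeta^j,\qquad
 \|C_{i+1}-C_i\|\le\delta M\|C_i-C_{i-1}\| .
\]
By induction, $\|C_{i+1}-C_i\|\le\zeta^{j+i}$ and $\|C_i-C\|\le2\zeta^j$, so all
these instances stay in the neighborhood of Lemma~\ref{l:regular}.

Let $\bar S=C_j-\Acal'^*y^{(j)}\succeq0$, with kernel projector $\bar P$. Both
$\bar S-S$ and $\bar P-P$ are $\Ocal(\zeta^j)$. Since $X=PXP$ and
$\bar S\bar P=0$,
\[
 X\bullet\bar S=X\bullet\big((P-\bar P)\bar S(P-\bar P)\big)=\Ocal(\zeta^{2j}).
\]
The true slack of $y^{(j)}$ is $\bar S+C_{j+1}-C_j$. It is at least
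$-\zeta^{2j}I$, and its inner product with $X$ is
$z_D-b^\top y^{(j)}=\Ocal(\zeta^{2j})$. For small $\delta$ we have
$C-\Acal^*y^\circ\succeq\gamma_0I$ with a fixed $\gamma_0>0$. The choice
$\alpha=\zeta^{2j}/\gamma_0$ makes the output feasible and costs
$\Ocal(\zeta^{2j})$ in the objective. None of the hidden constants depends on
$j$.
\end{proof}

\section{Lower Bounds for Iterative Refinement}\label{sec:lower}

We now show that no algorithm can improve on this exchange. We first reduce the
problem to products with a random matrix, then bound the progress made by one
product, and finally determine how much progress an accurate output requires.

\subsection{A Random Change of Variables}

Let $\rho,\gamma,R$ be as in Lemma~\ref{l:curv}, and let $\delta\le\rho/2$. Let
$\Gamma$ be an $m\times m$ matrix of independent standard Gaussians, and set
\[
 \sigma=\frac{\delta}{10m},\qquad G=I+\sigma\Gamma,\qquad
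 \Acal^*=\Acal_0^*G,\qquad \beta=G^{-\top}b .
\]
Put $\Gcal=\{G:\|G-I\|\le\delta\}$. Markov's inequality for the squared
Frobenius norm gives $\Pr[G\in\Gcal]\ge0.99$. On $\Gcal$ we have
$\|\Acal-\Acal_0\|\le\delta$, $\|\beta-b\|\le\rho\|b\|$ and $\det G>0$, and the
singular values of $G^{-1}$ lie in $[2/3,2]$. The substitution $u=Gy$ turns
\eqref{e:D} into the problem that defines $z(\beta)$.

Consider a $(k,p)$-algorithm that attains precision $\epsilon$, and extend it
arbitrarily to $G\notin\Gcal$ within the same budget. Let $\Ecal$ be the event
that $G\in\Gcal$ and the output $\hat y$ meets the requirements of
Definition~\ref{d:model}. By averaging, we can fix the internal randomness so
that $\Pr[\Ecal]\ge0.49$.

A dual residual is determined by the \emph{right product} $Gy$, and a primal
residual by the \emph{left product} $G^\top(\Acal_0X)$. We record these products
in a transcript, and we append the right product $\hat u=G\hat y$. There are at
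most $k+1$ right and $p$ left products. Let $V$ and $U$ be the spans of the
right and left query vectors. At the end, $\hat y\in V$. By linearity, we may
assume that the queries on each side are orthonormal.

At every stage, the transcript determines $G$ except for the block
$\Pi_{U^\perp}\Gamma\Pi_{V^\perp}$. Conditionally on the transcript, this block
has independent standard Gaussian entries in any orthonormal bases determined by
the transcript. This follows by induction, since after a rotation each query
reveals one column or one row of the block.

\subsection{The Progress of One Product}

The next lemma says that one product can shrink a certain volume only by a
factor of order $\delta$, whatever the dimension of that volume. Put
\[
 \vartheta=\frac{\sigma}{200m}=\frac{\delta}{2000m^2}.
\]

\begin{lemma}\label{l:volume}
Let $w\ge1$, and let $B:\Gcal\to\R^{m\times w}$ be a Borel map such that
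\begin{equation}\label{e:equiv}
 B(Gg)=g^{-1}B(G)\qquad\text{whenever } G,Gg\in\Gcal\text{ and }g^\top b=b .
\end{equation}
If $k+1+p+w<m$, then the final space $V$ satisfies
\[
 \Pr\big[G\in\Gcal\ \text{ and }\ \vol(\Pi_{V^\perp}B)<\vartheta^{k+1}\vol(B)\big]
 \le\frac1{50}.
\]
\end{lemma}

\begin{proof}
Condition on the transcript just before a right query $v$. Let $V,U$ be the
current spaces, and let $V_+=V+\R v$. The exterior product of the columns of
$\Pi_{V^\perp}B$ has a unique decomposition
\[
 \xi_0+v\wedge\xi_1,\qquad
 \xi_0\in\textstyle\bigwedge^{w}V_+^\perp,\quad \xi_1\in\bigwedge^{w-1}V_+^\perp .
\]
The volume is $(\|\xi_0\|^2+\|\xi_1\|^2)^{1/2}$ before the query and $\|\xi_0\|$
after it. Moreover, $\xi_1$ is a multiple of an exterior product of $w-1$
vectors, because column operations make all columns but one orthogonal to $v$.
We will prove
\begin{equation}\label{e:step}
 \Pr\big[G\in\Gcal,\ \|\xi_0\|<2\vartheta\|\xi_1\|\big]\le4\vartheta/\sigma=1/(50m).
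\end{equation}
Outside this event, the new volume is at least $\vartheta$ times the old one.
Left queries do not change the volume. There are fewer than $m$ queries, so
\eqref{e:step} implies the lemma.

Let $Z$ be the orthogonal complement of the span of $v$, $b$ and $G^\top U$. It
is determined by the transcript. Condition further on the restriction of $G$ to
$v^\perp$. This determines $L=GZ$, which is a subspace of $U^\perp$. Condition
also on $\Pi_{L^\perp}Gv$. The only remaining randomness is $\Pi_LGv$, a
Gaussian vector in $L$ with covariance $\sigma^2I$.

If no matrix consistent with this conditioning lies in $\Gcal$, there is nothing
to prove. Otherwise fix one, say $G_1$. The consistent matrices are then
\[
 G=G_1(I+zv^\top),\qquad z\in Z .
\]
The matrix $g=I+zv^\top$ satisfies $g^\top b=b$ and $g^{-1}=I-zv^\top$. Put
$\bar z=\Pi_{V^\perp}z\in V_+^\perp$. For $G\in\Gcal$, \eqref{e:equiv} gives
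\[
 \Pi_{V^\perp}B(G)=(I-\bar zv^\top)\,\Pi_{V^\perp}B(G_1).
\]
The map $I-\bar zv^\top$ fixes $V_+^\perp$ pointwise and sends $v$ to
$v-\bar z$. Hence $\xi_1$ does not depend on $z$, and
\[
 \xi_0(G)=\xi_0(G_1)-\bar z\wedge\xi_1 .
\]

If $\xi_1=0$, the event in \eqref{e:step} is empty. Otherwise choose a unit
vector $e$ orthogonal to $V_+$, $b$, $G^\top U$ and the $w-1$ factors of $\xi_1$.
This is possible because there are at most $(k+1)+1+p+(w-1)<m$ conditions. Then
$e\in Z$, and
\[
 \|e\wedge\xi_1\|=\|\xi_1\|,\qquad
 \langle\bar z\wedge\xi_1,\,e\wedge\xi_1\rangle=(e^\top z)\|\xi_1\|^2 .
\]
Taking the inner product of $\xi_0(G)$ with $e\wedge\xi_1$ shows that the event
in \eqref{e:step} confines $e^\top z$ to a fixed interval of length
$4\vartheta$. Now $e^\top z$ is a linear functional of the Gaussian vector
$G_1z\in L$. This functional equals $1$ at $G_1e$, and $\|G_1e\|\le3/2$. Thus
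$e^\top z$ has standard deviation at least $2\sigma/3$. Its density is at most
$1/\sigma$, which proves \eqref{e:step}.
\end{proof}

The matrix $G^\top$ has the same distribution as $G$, and transposition
exchanges left and right products. Applying the lemma to $G^\top$, with the map
$B(G^\top)=G^{-\top}b$, gives the following consequence. If $k+p\le m-3$, then
on $\Gcal$, outside an event of probability $1/50$,
\begin{equation}\label{e:left}
 \|\Pi_{U^\perp}\beta\|\ge\vartheta^p\|\beta\|\ge\tfrac23\vartheta^p\|b\| .
\end{equation}

\subsection{The Progress Required by an Accurate Output}

For $t\ge1$ define
\[
 d=\|\Pi_{V^\perp}G^{-1}F(\beta)\| .
\]
The next lemma is the counterpart of the term $d_Xd_T$ in Lemma~\ref{l:model}.

\begin{lemma}\label{l:output}
On $\Ecal$, outside an event of probability $1/10$,
\begin{equation}\label{e:output}
 \|\Pi_{U^\perp}\beta\|\;d\le\Lambda:=\frac{700m^4}{\delta}\sqrt{\frac{R\epsilon}{\gamma}} .
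\end{equation}
\end{lemma}

\begin{proof}
Condition on the final transcript. This fixes $\hat u$, and we choose
orthonormal bases of $U^\perp$ and $V^\perp$. If \eqref{e:output} fails, then
for one of the at most $m^2$ pairs $(x,v)$ of basis vectors,
\begin{equation}\label{e:pair}
 |x^\top\beta|\;\|F(\beta)^\top G^{-\top}v\|>\Lambda/m .
\end{equation}
Fix a pair and condition on all other entries of the unexplored block. Then $G$
varies along a line $G^\circ+\lambda xv^\top$, where $\lambda$ is Gaussian with
variance $\sigma^2$. Let $J$ be the bounded set of $\lambda$ for which $\Ecal$
and \eqref{e:pair} both hold.

Suppose that $J$ has Lebesgue measure greater than $2\eta>0$. Then $J$ contains
points $\lambda_-<\lambda_0<\lambda_+$ with both gaps at least $\eta$. Let
$G_-,G_0,G_+$ and $\beta_-,\beta_0,\beta_+$ be the corresponding matrices and
vectors. By the Sherman--Morrison formula,
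\[
 \beta_\pm=\beta_0-\frac{\lambda_\pm-\lambda_0}{\kappa_\pm}\,(x^\top\beta_0)\,G_0^{-\top}v,
 \qquad \kappa_\pm=\frac{\det G_\pm}{\det G_0}>0 .
\]
The same formula gives $G_0^{-1}x=\kappa_\pm G_\pm^{-1}x$, so $\kappa_\pm\le3$.
Thus $\beta_0$ lies on the segment $[\beta_-,\beta_+]$. Since
$F(\beta_0)^\top\beta_0=0$, inequality \eqref{e:pair} at $\lambda_0$ gives
$\|F(\beta_0)^\top\beta_\pm\|\ge\eta\Lambda/(3m)$.

The same point $\hat u$ is feasible and $\epsilon$-optimal for both $\beta_-$
and $\beta_+$. By \eqref{e:curv},
\[
 \beta_\pm^\top\big(\hat u-u(\beta_0)\big)\ge\frac{\gamma\eta^2\Lambda^2}{72Rm^2}-\epsilon .
\]
By convexity this also holds with $\beta_0$ in place of $\beta_\pm$, and then
the left-hand side is nonpositive. Hence
$\eta\le m\sqrt{72R\epsilon/\gamma}/\Lambda$. It follows that $J$ has measure at
most
\[
 \frac{17m}{\Lambda}\sqrt{\frac{R\epsilon}{\gamma}}=\frac{17\sigma}{70m^2},
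\]
and probability at most $17/(70\sqrt{2\pi}\,m^2)<1/(10m^2)$. A union bound over
the pairs finishes the proof.
\end{proof}

\subsection{The Tradeoff between Primal and Dual Residuals}

We first state the bound that holds without regularity.

\begin{theorem}\label{t:general}
Let $t\ge1$, let $\rho,\gamma,R$ be as in Lemma~\ref{l:curv}, and let
$\delta\le\rho/2$. If a $(k,p)$-algorithm attains precision $\epsilon$, then
\[
 \epsilon\ \ge\ \frac{\gamma\|b\|^2}{R}\left(\frac{\delta}{2000m^4}\right)^{2(1+p+\nu)}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\nu=0$, provided that $k\le t-2$ and $k+p\le m-3$;
\item[(b)] $\nu=(k+1)/t$, provided that $k+p\le m-t-2$.
\end{itemize}
At least one case applies whenever $k+p\le m/2-2$.
\end{theorem}

\begin{proof}
In case (a), $\dim V\le k+1<t$. Hence some unit vector $c\in\R^t$ has
$G^{-1}F(\beta)c\perp V$, and $d\ge2/3$.

In case (b), apply Lemma~\ref{l:volume} to $B(G)=G^{-1}F(G^{-\top}b)$. This map
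satisfies \eqref{e:equiv}, because $(Gg)^{-\top}b=G^{-\top}b$ when $g^\top b=b$.
On $\Gcal$, outside an event of probability $1/50$,
\[
 d^t\ge\vol(\Pi_{V^\perp}B)\ge\vartheta^{k+1}(2/3)^t .
\]

In both cases $d\ge\frac23\vartheta^\nu$ and $k+p\le m-3$. The exceptional events
for this bound, \eqref{e:left} and \eqref{e:output} have total probability at
most $0.14<\Pr[\Ecal]$. So some $G$ satisfies all three inequalities, and
\[
 \tfrac49\,\vartheta^{p+\nu}\|b\|\le\frac{700m^4}{\delta}\sqrt{\frac{R\epsilon}{\gamma}} .
\]
Rearranging gives the stated bound. For the last assertion, use (a) if
$t\ge m/2$ and (b) otherwise.
\end{proof}

For $p=0$, the condition $k\le m-3$ in (a) follows from $k\le t-2$, since
$t\le m-1$. For regular instances, adding the solution as one more column of
$B$ makes the count exact.

\begin{theorem}\label{t:regular}
Let the nominal instance be regular with nonzero optimal value. There are
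$c,\delta_0>0$ with the following property. If $\delta\le\delta_0$,
$k+p\le m-t-3$, and a $(k,p)$-algorithm attains precision $\epsilon$, then
\[
 \epsilon\ge c\,\delta^{\,e(k,p)},\qquad
 e(k,p)=\min\left\{k+1,\ \frac{2\big(k+1+t(p+1)\big)}{t+2}\right\}.
\]
\end{theorem}

\begin{proof}
All hidden constants depend only on the nominal instance. For small $\delta$
and $G\in\Gcal$, Lemma~\ref{l:regular} applies to $(\Acal_0,\beta,C)$. Let
$(X,u,S)$ be its solution. By the dimension bound in \eqref{e:constants}, the
projector $P$ there is the kernel projector of $S$. Hence the range of
$F=F(\beta)$ is the space $T$ of this instance. For $t=0$, we let $F$ have no
columns and read $d^t$ as $1$.

The map $B(G)=G^{-1}[\,u\ \ F\,]$ satisfies \eqref{e:equiv} with $w=t+1$, and
$k+1+p+w<m$. Since $F^\top\beta=0$,
\[
 \vol([\,u\ \ F\,])=\dist(u,T)\ge\frac{|\beta^\top u|}{\|\beta\|}
 =\frac{|z(\beta)|}{\|\beta\|},
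\]
which is bounded away from zero. By Lemma~\ref{l:volume}, on $\Gcal$ and outside
an event of probability $1/50$,
\begin{equation}\label{e:vollow}
 \vol(\Pi_{V^\perp}B)=\Omega(\delta^{k+1}).
\end{equation}

On $\Ecal$, the slack $\hat S=C-\Acal_0^*\hat u$ satisfies $\hat S\succeq0$ and
$X\bullet\hat S\le\epsilon$. The matrix $X$ dominates a fixed positive multiple
of $P$. Therefore
\[
 \|P\,\Acal_0^*(\hat u-u)\,P\|=\|P\hat SP\|=\Ocal(\epsilon).
\]
By Lemma~\ref{l:regular}, $\hat u=u+Fa+\Ocal(\epsilon)$ for some $a\in\R^t$. A
column operation replaces the first column of $B$ by
$G^{-1}(u+Fa)=\hat y+\Ocal(\epsilon)$. Since $\hat y\in V$, we obtain
\begin{equation}\label{e:volup}
 \vol(\Pi_{V^\perp}B)=\Ocal(\epsilon\,d^t).
\end{equation}

As before, some $G$ in $\Ecal$ satisfies \eqref{e:vollow} and, if $t\ge1$, also
\eqref{e:left} and \eqref{e:output}. The last two give
$d=\Ocal(\sqrt\epsilon\,\delta^{-p-1})$, and $d\le2$ always holds. Inserting
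each of these bounds in \eqref{e:volup} and comparing with \eqref{e:vollow}
yields
\[
 \epsilon^{1+t/2}=\Omega(\delta^{k+1+t(p+1)})\qquad\text{and}\qquad
 \epsilon=\Omega(\delta^{k+1}).\qedhere
\]
\end{proof}

\begin{corollary}\label{c:exact}
Let the nominal instance be regular with nonzero optimal value, let
$k+p\le m-t-3$, and let $j\ge1$ be an integer. Then $(k,p)$-algorithms can
attain precision $\Ocal(\delta^{2j})$ as $\delta\to0$ if and only if
\[
 k\ \ge\ 2j-1+t\max\{j-1-p,\,0\}.
\]
\end{corollary}

\begin{proof}
The inequality is equivalent to $e(k,p)\ge2j$, so it is necessary by
Theorem~\ref{t:regular}. It is sufficient by Theorem~\ref{t:upper}, applied with
$\min\{p,j-1\}$ primal residuals.
\end{proof}

Theorem~\ref{t:regular} also limits primal-dual refinement. Within its range,
the exponent of $\delta$ is at most $k+1$, whatever the number of primal
residuals. Thus the quadratic convergence of \cite[Theorem~2]{MAST}, which
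counts calls to an oracle with exact data, does not carry over to rounds that
use a bounded number of residuals.

\section{Application to Quantum Interior Point Methods}\label{sec:quantum}

\subsection{Block-Encoding Access}

Suppose that $\|\Acal-\Acal_0\|\le\delta_1$ for a fixed radius
$0<\delta_1\le\rho/2$. Let $N$ be the matrix of $\Acal/2$ in an orthonormal
basis of $\Scal$. A \emph{$(k,p,q)$-algorithm} evaluates at most $k$ dual and
$p$ primal residuals at classical points. It also makes at most $q\ge1$ queries
to a unitary with upper left block $N$, to its inverse, or to their controlled
versions. It may keep quantum memory throughout. It attains precision $\epsilon$
if its classical output meets the requirements of Definition~\ref{d:model} with
probability at least $2/3$, for every such $\Acal$ and every such unitary.

\begin{lemma}\label{l:hybrid}
If a $(k,p,q)$-algorithm attains precision $\epsilon$, then a $(k,p)$-algorithm
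attains precision $\epsilon$ for $\delta=\min\{\delta_1,1/(6q)\}$.
\end{lemma}

\begin{proof}
We use the hybrid argument of \cite{BBBV}. Let $\|\Acal-\Acal_0\|\le\delta$, and
take the unitary
\[
 O_\Acal=\begin{pmatrix}N&(I-NN^\top)^{1/2}\\(I-N^\top N)^{1/2}&-N^\top\end{pmatrix}.
\]
When $\Acal$ is replaced by $\Acal_0$, the diagonal blocks change by at most
$\delta/2$. The matrices under the square roots are at least $\frac7{16}I$ and
change by at most $5\delta/8$. Their square roots therefore change by at most
$(5\delta/8)/(2\sqrt{7/16})<\delta/2$. Hence
$\|O_\Acal-O_{\Acal_0}\|\le\delta$.

Replace $O_\Acal$ by $O_{\Acal_0}$ in every query, and keep the true residuals.
The output distribution changes by at most $q\delta\le1/6$ in total variation.
The resulting procedure can be simulated by a $(k,p)$-algorithm, and it succeeds
with probability at least $1/2$.
\end{proof}

\begin{theorem}\label{t:quantum}
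Let $q(\epsilon)$ be the least $q$ for which a $(k,p,q)$-algorithm attains
precision $\epsilon$. The following statements hold as $\epsilon\to0$, with
constants depending on the nominal instance.
\begin{enumerate}
\item If $p=0$ and $k\le t-2$, then $q(\epsilon)=\Omega(\epsilon^{-1/2})$.
\item If, in addition, $k\ge1$, the nominal instance is regular, and $\delta_1$
is small enough, then $q(\epsilon)=\Theta(\epsilon^{-1/2})$.
\item Let the nominal instance be regular with nonzero optimal value, and let
$\delta_1$ be small enough. If $0\le p\le j-1$, $k=2j-1+t(j-1-p)$ and
$k+p\le m-t-3$, then $q(\epsilon)=\Theta(\epsilon^{-1/(2j)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{l:hybrid} and
Theorems~\ref{t:general} and~\ref{t:regular}. For the upper bounds, apply
amplitude estimation \cite{BHMT} to a Hadamard test for each entry of $N$. It
estimates a probability to additive error $\eta$ with $\Ocal(1/\eta)$ queries
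and any fixed confidence. In fixed dimension, $q$ queries therefore give an
operator within $\Ocal(1/q)$ of $\Acal$, with probability at least $2/3$. Run
Algorithm~\ref{a:IR} with this operator in place of $\Acal_0$, taking $j=1$ for
the second statement. The constants in Theorem~\ref{t:upper} are uniform near a
regular instance, so the precision is $\Ocal(q^{-2j})$.
\end{proof}

\subsection{A Perfectly Scaled Example}

The lower bounds do not rely on ill-conditioning. Let $n=2r$, and let
$\Acal_0^*$ be an isometry from $\R^m$ onto the symmetric matrices whose lower
right $r\times r$ block is zero. Thus $m=r(r+1)/2+r^2$. Put $C=I$ and
$b=\Acal_0I$, so that $\|b\|^2=r$. The constraint matrices are orthonormal, and
the central path is
\[
 X(\mu)=\diag(I,\mu I),\qquad S(\mu)=\diag(\mu I,I).
\]
The instance is regular, its optimal value is $r$, and $t=r^2=n^2/4$.

A right-hand side $\beta$ prescribes the blocks $X_{11}$ and $X_{21}$. If
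$\|\beta-b\|\le1/2$, then $X_{11}\succeq I/2$, and an optimal pair is given by
\[
 X_{22}=X_{21}X_{11}^{-1}X_{21}^\top,\qquad
 S=[\,Y\ \ I\,]^\top[\,Y\ \ I\,],\qquad Y=-X_{21}X_{11}^{-1}.
\]
Here $\tr X\le r+\sqrt r/2+1/4\le2r$, and the $r$ nonzero eigenvalues of $S$
are at least $1$. So Lemma~\ref{l:curv} holds with $\rho=1/(2\sqrt r)$,
$\gamma=1$ and $R=2r$. Take $\delta_1=\rho/2$. By Theorem~\ref{t:general} and
Lemma~\ref{l:hybrid}, a dual-only algorithm with at most $n^2/4-2$ residuals
and $q$ queries satisfies
\[
 \epsilon\ \ge\ \frac12\Big(2000m^4\max\{4\sqrt r,\,6q\}\Big)^{-2}.
\]
In particular, no such algorithm has query complexity polynomial in $n$ and
$\log(1/\epsilon)$. For comparison, $m$ dual residuals, about $3n^2/8$, reveal
the whole operator.

\subsection{Comparison of refinement schemes}

Table~\ref{tab:summary} lists the cases in which our upper and lower bounds
agree. The last two rows attain the same order of precision. Passing from the
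last row to the one above it replaces each primal residual by $t$ dual
residuals.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
\textbf{Scheme}&\textbf{Dual residuals}&\textbf{Primal residuals}&
\textbf{Precision}&\textbf{Queries}\\
\midrule
Dual-only&$1,\dots,t-2$&$0$&$\Theta(\delta^2)$&$\Theta(\epsilon^{-1/2})$\\
Dual-only&$2j-1+t(j-1)$&$0$&$\Theta(\delta^{2j})$&$\Theta(\epsilon^{-1/(2j)})$\\
Primal-dual&$2j-1$&$j-1$&$\Theta(\delta^{2j})$&$\Theta(\epsilon^{-1/(2j)})$\\
\bottomrule
\end{tabular}
\caption{Optimal precision in the residual model, and optimal number of queries
in the quantum model, near a fixed regular instance. The last two rows assume a
nonzero optimal value and at most $m-t-3$ residuals in total.}
\label{tab:summary}
\end{table}

\section{Conclusion}\label{sec:concl}

In the residual model, the cost of a dual-only version of the IR framework of
\cite{MAST} is determined by $t$. For regular instances with $t=0$, which
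include regular LO problems, dual residuals alone give linear convergence with
one residual per factor of order $\delta$. When $t$ is large, dual-only
refinement stays at error of order at least $\delta^2$ for the first $t-2$
residuals. Under the hypotheses of Corollary~\ref{c:exact}, each further factor
$\delta^2$ costs exactly $t+2$ dual residuals, compared with two dual residuals
and one primal residual in Algorithm~\ref{a:IR} with $p=j-1$.

Our results count information about a general, normwise perturbation of the
constraint operator. They do not cover algorithms that read individual entries
exactly, use a known sparsity pattern within the blocks, or evaluate exact
residuals in superposition. Algorithm~\ref{a:IR} is optimal in its number of
residuals, and we make no claim about its arithmetic cost. It remains open to
determine the exact exponent for all budgets between the thresholds of
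Corollary~\ref{c:exact}, and the sharp dependence of the constants on $m$.

\begin{thebibliography}{99}

\bibitem{MAST} M.~Mohammadisiahroudi, B.~Augustino, P.~Sampourmahani,
T.~Terlaky. Quantum computing inspired iterative refinement for semidefinite
optimization. arXiv:2312.11253, 2023.

\bibitem{HJSTZ} B.~Huang, S.~Jiang, Z.~Song, R.~Tao, R.~Zhang. A faster quantum
algorithm for semidefinite programming via robust IPM framework.
arXiv:2207.11154, 2022.

\bibitem{Wil} J.~H. Wilkinson. \emph{Rounding Errors in Algebraic Processes}.
Prentice-Hall, 1963.

\bibitem{GSW} A.~M. Gleixner, D.~E. Steffy, K.~Wolter. Iterative refinement for
linear programming. \emph{INFORMS J. Comput.} 28 (2016), 449--464.

\bibitem{GW} G.~H. Golub, J.~H. Wilkinson. Note on the iterative refinement of
least squares solution. \emph{Numer. Math.} 9 (1966), 139--148.

\bibitem{Bjo} \AA.~Bj\"orck. Iterative refinement of linear least squares
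solutions I. \emph{BIT} 7 (1967), 257--278.

\bibitem{MWSYT} M.~Mohammadisiahroudi, Z.~Wu, P.~Sampourmahani, J.-K. You,
T.~Terlaky. Optimal scaling quantum interior point method for linear
optimization. arXiv:2512.04510, 2025.

\bibitem{GN} H.~Graven, G.~Nannicini. Solution size growth as an obstacle to
iterative refinement for linear optimization. arXiv:2611.11419, 2026.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, R.~A. Meyer. The matrix-vector
complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{Hal} D.~Halikias. Ph.D. thesis, Cornell University, 2025, Section~5.2.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui, B.~Recht. Tight query complexity
lower bounds for PCA via finite sample deformed Wigner law. \emph{Proc. STOC},
2018.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, B.~Woodworth. The gradient
complexity of linear regression. \emph{Proc. COLT}, 2020.

\bibitem{AHO} F.~Alizadeh, J.-P.~A. Haeberly, M.~L. Overton. Primal-dual
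interior-point methods for semidefinite programming: convergence rates,
stability and numerical results. \emph{SIAM J. Optim.} 8 (1998), 746--768.

\bibitem{NO} M.~V. Nayakkankuppam, M.~L. Overton. Conditioning of semidefinite
programs. \emph{Math. Program.} 85 (1999), 525--540.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, U.~Vazirani. Strengths
and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26 (1997),
1510--1523.

\bibitem{BHMT} G.~Brassard, P.~H\o yer, M.~Mosca, A.~Tapp. Quantum amplitude
amplification and estimation. \emph{Contemp. Math.} 305 (2002), 53--74.

\end{thebibliography}
\end{document}
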